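# Capacity Gained by Dreaming and Forgetting in Multilayer Exponential Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential network of Agliari, Barra, Ladiana and Lepre, with $L$ layers of $N$ binary neurons, keeps a typical pattern stable up to a load $e^{N\rho_L}$. Its authors suggest that dreaming could raise this rate. We determine by how much, for independent uniform patterns, fixed $L$ and $N\to\infty$. The Fourier coefficients of the interaction kernel form a probability law. Its collision entropy rate is $\rho_L$, and its Shannon entropy rate is an explicit $H_L>\rho_L$.

We find the exact zero-temperature storage rate of the best additive correction with $e^{Nq}$ linear parameters. It equals $\rho_L$ up to an explicit threshold, rises to $H_L$ at $q=H_L$, and equals $q$ from there to $L\log2$. Every rate between $\rho_L$ and $H_L$ is also reached with the original energy, by an online rule that discards an exponentially small fraction of the patterns. The exponent of the number discarded can be brought arbitrarily close to the optimum. For rates between $H_L$ and $L\log 2$, no weights of bounded mean square give a margin $e^{-o(N)}$ to more than a fraction $\frac12+o(1)$ of the patterns.

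## 1. Introduction

Hebb's rule writes each memory without regard to the others, and the price is crosstalk. In pairwise networks much of this loss can be recovered after learning. Hopfield, Feinstein and Palmer did so by subtracting unwanted states, or dreams [2]. The dreaming kernel of Fachechi, Agliari and Barra raises the capacity from about $0.14N$ to about $N$ [3], and Gardner computed the limit for optimised couplings [4]. Recent analyses of unlearning [5] and of multilayer dreaming [6] also concern loads linear in $N$.

Exponential interactions store exponentially many patterns by Hebb's rule alone [7–9]. Agliari, Barra, Ladiana and Lepre [1] extended them to $L$ layers coupled through products of overlaps. A Gaussian signal-to-noise analysis gave them a capacity $e^{N\rho_L}$, with $\rho_L$ below the counting bound $L\log2$.

**The gap: what dreaming is worth at exponential load.** The discussion in [1] proposes that $\rho_L$ reflects the raw Hebbian kernel, and that reweighting its eigenmodes might exceed it. For the Hebbian models of [1, 7–9] we know of no proof that this changes the exponent, and of no limit to it other than counting. The closest result is that of Iatropoulos, Brea and Gerstner [10], who train each neuron as a separate kernel classifier and obtain a capacity of the order of the number of features. That estimate allows a free coefficient for every neuron and pattern, and it guarantees neither an energy nor a margin (see Remark 1).

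**This paper.** We show that signal and noise occupy different parts of the kernel's spectrum. The signal is carried by about $e^{NH_L}$ modes, where, for the coupling of [1],

$$H_L=L\,h\!\left(\frac{1-e^{-2(L-1)}}2\right),\qquad h(x)=-x\log x-(1-x)\log(1-x).$$

The noise is dominated by exponentially fewer modes, which can be cancelled without harming the signal. For independent uniform patterns we obtain three matching pairs of bounds.

- Theorem 1 gives the optimal storage rate for each number of corrective parameters. Its converse holds at zero temperature, with no margin assumption and no bound on the size of the correction.
- Theorem 2 reaches every rate below $H_L$ by forgetting alone, and gives the exponent of the number of patterns that must be forgotten.
- Theorem 3 shows that $H_L$ remains the limit when all coefficients are free, provided the normalised margin is not exponentially small.

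Several ideas are borrowed. Splitting a kernel into low and high degrees is standard in high-dimensional kernel regression [11]. The forgetting rule is a form of online thinning [12, 13], with the linear feedback of the self-balancing walk and kernel thinning [14, 15]. The converses use Zhai's central limit theorem [16] and Maurey's sampling argument [17].

**Outline and notation.** Sections 2 and 3 define the model and the dynamics, with notation in Table 1. Section 4 locates signal and noise in the spectrum. Sections 5 and 6 give the capacities and basins. The longer proofs are in the appendices.

## 2. The model

Fix $L\ge2$ and a coupling $J>0$, and put $n=NL$ and $b=J(L-1)$. States lie in $\{\pm1\}^n$ and are multiplied coordinatewise. Let $m^a(z)$ be the mean of $z$ over layer $a$, and define

$$k(z)=\exp\Big[JN\sum_{a<a'}\big(m^a(z)m^{a'}(z)-1\big)\Big],\qquad f_0(\sigma)=\sum_{\mu=1}^Pk(\sigma\xi^\mu).\tag{1}$$

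The patterns $\xi^\mu$ are independent and uniform, and $P=\lceil e^{N\alpha}\rceil$ with $0<\alpha<L\log2$. The energy of [1] is $-Nf_0$ at $J=1$.

"With high probability" (w.h.p.) refers to $N\to\infty$. We write $X\lesssim Y$ for $X\le e^{o(N)}Y$. Positive constants $c,C$ do not depend on $N$.

**What may be changed.** A *family with $Q$ parameters* is a union of at most $2^{nQ}$ linear spaces of real functions on $\{\pm1\}^n$, each of dimension at most $Q$. It is fixed before the patterns are drawn. After seeing them, one may choose any member $\psi$ and use the energy $-N(f_0+\psi)$.

The main example is the *unlearning family*

$$\psi(\sigma)=\sum_{j=1}^Qa_j\,k(\sigma y^j),\qquad a_j\in\mathbb R,\quad y^j\in\{\pm1\}^n.\tag{2}$$

It allows any $Q$ dreams with any weights, including the deletion or reweighting of $Q$ stored patterns. Changing any $Q$ Fourier coefficients of $f_0$ is another example.

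| Symbol | Meaning |
|---|---|
| $\alpha,\ q$ | exponents of the numbers of patterns and parameters |
| $\lambda_S$ | Fourier coefficients of $k$ |
| $p=(1-e^{-2b})/2$ | signal at a stored pattern |
| $s(\delta),\ \ell(\delta)$ | exponents of the number and size of modes of degree $\delta n$ |
| $A(\delta)$ | noise rate left after cancelling degrees up to $\delta n$ |

*Table 1. Notation.*

## 3. Local field and dynamical update rule

For an energy $-Nf$, the field on neuron $i$ is

$$\partial_if(\sigma)=\tfrac12\big[f(\sigma|_{\sigma_i=1})-f(\sigma|_{\sigma_i=-1})\big],$$

and an update sets $\sigma_i$ to its sign. This is the exact energy difference: we keep the on-site term of order $1/N$ that [1] drops from each exponent. As in [1], a sweep visits the $N$ site indices in turn and updates one neuron per layer at each. The order does not depend on the patterns.

The *margin* of pattern $\mu$ at $i$ is $\xi_i^\mu\,\partial_if(\xi^\mu)$. A pattern is *stable* if all its margins are positive. We say that $f$ *stores* the data if $(1-o(1))P$ patterns are stable. This is the typical-pattern criterion behind $\rho_L$.

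Let $\alpha_c(q)$ be the supremum of the rates $\alpha$ at which some family with at most $e^{Nq}$ parameters contains, w.h.p., a $\psi$ such that $f_0+\psi$ stores the data.

For a fixed neuron $i$, write $\epsilon_\mu=\xi^\mu_i$, let $x_\mu$ be the other $n-1$ bits of $\xi^\mu$, and put $\kappa=\partial_ik$. The Hebbian field is then

$$\partial_if_0(x)=\sum_\nu\epsilon_\nu\,\kappa(xx_\nu).\tag{3}$$

## 4. Stability of the recalled state

### 4.1 The signal

Our constructions make $f$ resemble a single kernel near most patterns. Let $w_\mu\in\{0,1\}$ indicate whether pattern $\mu$ is kept. Say that $f$ has *accuracy* $\gamma$ if there are an event $\mathcal E$ of probability $1-o(1)$ and a random constant $\bar f$ with

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,w_\mu\big(f(\xi^\mu z)-\bar f-k(z)\big)^2\Big]\lesssim e^{-N\gamma}\tag{4}$$

uniformly in $\mu$ and in the mask $z\in\{\pm1\}^n$.

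**Lemma 1.** *Let $0<r\le1$, and let $f$ have accuracy $\gamma>Lb(1-r^2)$. Fix a mask $z$ with $m^a(z)\ge r$ for every $a$. Then w.h.p., for all but $o(P)$ of the kept patterns, every margin is $p+o(1)$ and one sweep from $\xi^\mu z$ ends at $\xi^\mu$.*

*Proof.* A sweep whose updates are all correct visits $N+1$ deterministic masks and ends at $\mathbf 1$. All their layer means are at least $r$. At each of them, for $i$ in layer $a$,

$$2\partial_ik=k|_{z_i=1}\Big(1-e^{-2J\sum_{a'\ne a}m^{a'}}\Big)\ge k_r(1-e^{-2br}),\qquad k_r:=e^{-nb(1-r^2)/2}.$$

These masks and their single flips number $O(N^2)$. By (4) and Markov's inequality, for all but $o(P)$ kept patterns the error is at most $k_r/N$ at every one of them. Each update is therefore correct. Finally, $\partial_ik(\mathbf 1)=p$. ∎

### 4.2 The noise

Write $k=\sum_S\lambda_S\chi_S$, where $\chi_S(z)=\prod_{i\in S}z_i$. Join each pair of neurons in different layers by an independent $\mathrm{Poisson}(J/N)$ number of edges. Since

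$$\mathbb E\,(z_iz_j)^{\mathrm{Poisson}(J/N)}=e^{(J/N)(z_iz_j-1)},$$

the coefficient $\lambda_S$ is the probability that $S$ is the set of vertices of odd degree. In particular $\lambda_S\ge0$ and $\sum_S\lambda_S=1$. The signal $p$ is the probability that a given degree is odd.

For $0\le\delta\le1$ define

$$\phi_\delta(t)=(1-\delta)\log\cosh t+\delta\log\sinh t-\frac{t^2}{2b}-\frac b2,$$

$$s(\delta)=Lh(\delta),\qquad \ell(\delta)=L\sup_{t>0}\phi_\delta(t),\qquad A(\delta)=-s(\delta)-2\ell(\delta).$$

Let $x_*\ge0$ be the largest root of $\tanh x=x/(2b)$, and put

$$\rho_L=L\Big[b+\frac{x_*^2}{4b}-\log\cosh x_*\Big],\qquad \delta_*=\frac{1-\operatorname{sech}x_*}2,\qquad H_L=s(p).\tag{5}$$

At $J=1$ this is the $\rho_L$ of [1].

**Lemma 2.**

*(a) Every $S$ satisfies $\lambda_S\le N^Ce^{N\ell(|S|/n)}$ for large $N$.*

*(b) For fixed $0<\delta<1$, the sets with $2\lfloor\delta N/2\rfloor$ neurons in each layer share a coefficient $\lambda_S=e^{N\ell(\delta)+o(N)}$.*

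*(c) The function $\ell$ is continuous and strictly decreasing. The function $s+\ell$ increases strictly on $[0,p]$, vanishes at $p$ and decreases strictly afterwards. The function $A$ takes its minimum $\rho_L$ at $\delta_*<p$ and increases strictly afterwards.*

The proof is in Appendix A. Since $A-s=-2(s+\ell)$, we have $A\ge s$, with equality only at $p$. Hence $H_L=A(p)>\rho_L$.

By Lemma 2, $|S|/n$ concentrates at $p$ under the law $\lambda$, and

$$-\log\sum_S\lambda_S^2=N\rho_L+o(N),\qquad -\sum_S\lambda_S\log\lambda_S=NH_L+o(N).\tag{6}$$

Thus the signal comes from degree $pn$, while the noise variance comes from the lower degree $\delta_*n$.

Given a cut $\delta\in(\delta_*,\frac12)$, call $S$ *low* if $|S|\le\delta n$ and *high* otherwise. There are at most $d=\lfloor e^{Ns(\delta)}\rfloor$ low sets. Put $\tau=\sum_{\rm high}\lambda_S$ and $V=\sum_{\rm high}\lambda_S^2$. Summing Lemma 2(a) over degrees gives

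$$V\lesssim e^{-NA(\delta)},\qquad 1-\tau\lesssim e^{N(s+\ell)(\delta)}\ \ (\delta\le p),\qquad \tau\lesssim e^{N(s+\ell)(\delta)}\ \ (\delta\ge p).\tag{7}$$

We write $k_>$ for the high part of $k$, and $\kappa_>=\partial_ik_>$.

## 5. Storage capacity

**Dreaming.** Cancelling the low modes should take about $e^{Ns(\delta)}$ parameters and leave a noise variance $Pe^{-NA(\delta)}$. Up to the rate $H_L$, no other use of those parameters does better.

**Theorem 1.** *Let $q=s(\delta)$ with $0\le\delta<\frac12$. Then*

$$\alpha_c(q)=\begin{cases}\rho_L,&\delta\le\delta_*,\\ A(\delta),&\delta_*\le\delta\le p,\\ q,&\delta\ge p.\end{cases}$$

*For $q\le H_L$ the unlearning family reaches every rate below $\alpha_c(q)$. If $\alpha>\alpha_c(q)$, then for any family with at most $e^{Nq}$ parameters, w.h.p. no member makes more than $(\frac12+o(1))P$ patterns stable.*

Fewer than $e^{Nq_*}$ dreams, where $q_*=s(\delta_*)$, therefore leave the rate unchanged. Beyond $H_L$ a correction needs as many parameters as there are patterns, at exponential order. A family of that size can store the data without help from $f_0$.

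**Forgetting.** The rate $H_L$ can be approached with no dreams at all. Present the patterns in turn, and let

$$g_t(\sigma)=\sum_{\mu\le t}w_\mu\big(k(\sigma\xi^\mu)-\lambda_\emptyset\big)$$

measure how much more familiar $\sigma$ is than an average state. The *gate* with parameter $\Lambda$ discards pattern $t$, setting $w_t=0$, with probability

$$\frac{3n+g_{t-1}(\xi^t)}{\Lambda},\quad\text{clipped to }[0,1].\tag{8}$$

Otherwise $w_t=1$. The final energy is that of (1), summed over the kept patterns.

**Theorem 2.** *Let $\rho_L<\alpha<H_L$. Define $\delta_\alpha\in(\delta_*,p)$ by $A(\delta_\alpha)=\alpha$, and put*

$$\omega_c=-\ell(\delta_\alpha)=\tfrac12\big(\alpha+s(\delta_\alpha)\big)<\alpha.$$

*(i) If $\omega_c<\omega<\alpha$, then w.h.p. the gate with $\Lambda=e^{N(\alpha-\omega)}$ discards at most $N^2e^{N\omega}$ patterns, and $(1-o(1))P$ patterns have all their margins equal to $p+o(1)$.*

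*(ii) If $\omega<\omega_c$, then w.h.p. no deletion of at most $e^{N\omega}$ patterns makes more than $(\frac12+o(1))P$ patterns stable.*

In exponent, the online rule is thus as economical as the best selection made with all the data in view.

**Free coefficients.** Now replace the signs $\epsilon_\nu$ in (3) by arbitrary real numbers, chosen separately for each neuron. This is a version of Gardner's problem. It contains every reweighted energy $\sum_\mu a_\mu k(\sigma\xi^\mu)$ and every spectral filter of the pattern Gram matrix.

**Theorem 3.** *Let $H_L<\alpha<L\log2$ and fix a neuron. There is $c>0$ such that w.h.p. every $a\in\mathbb R^P$ with $\sum_\nu a_\nu^2\le P$ satisfies*

$$\#\Big\{\mu:\ \epsilon_\mu\sum_\nu a_\nu\kappa(x_\mu x_\nu)\ge e^{-cN}\Big\}\le\big(\tfrac12+o(1)\big)P.$$

The gate respects this normalisation. So the optimal rate at any fixed margin in $(0,p)$ is exactly $H_L$, and weights in $\{0,1\}$ suffice to approach it.

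**Remark 1 (the margin in Theorem 3 is needed).** Every even set has $\lambda_S>0$, because the graph of allowed edges is connected. Hence $\kappa$ contains every odd character, and its Gram matrix is invertible on points that are distinct up to sign. For $\alpha<L\log2$, all but $o(P)$ patterns are at distance at least two from every other $\pm\xi^\nu$. A separate pseudo-inverse for each neuron makes these patterns stable, in agreement with [10]. Above $H_L$, Theorem 3 forces the normalised margin of that solution to be exponentially small.

| $L$ | $J$ | $q_*$ | $\rho_L$ | $H_L$ | $L\log2$ |
|---|---|---|---|---|---|
| 2 | 1 | 1.3019 | 1.3470 | 1.3679 | 1.3863 |
| 3 | 1 | 2.0774 | 2.0784 | 2.0789 | 2.0794 |
| 2 | 0.5 | 0 | 1.0000 | 1.2477 | 1.3863 |
| 2 | 0.1 | 0 | 0.2000 | 0.6080 | 1.3863 |

*Table 2. Thresholds computed from (5).*

## 6. Basins of attraction

The additional memories attract corrupted cues. Appendix B establishes the accuracy (4) of both constructions, so Lemma 1 gives the following.

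**Corollary 4.** *Fix a mask $z$, independent of the data, with all layer means at least $r>0$. In each case below, w.h.p. one sweep takes $\xi^\mu z$ to $\xi^\mu$ for $(1-o(1))P$ patterns.*

*(i) Unlearning with $N^2d$ dreams at a cut $\delta\in(\delta_*,p)$, provided that*

$$s(\delta)\le\alpha<A(\delta)-Lb(1-r^2).$$

*(ii) The gate of Theorem 2(i), provided that $r$ exceeds a constant $r_0<1$ depending on $L,J,\alpha,\omega$.*

At $J=1$ the upper limit in (i) is the typical-signal exponent of [1], with $A(\delta)$ in place of $\rho_L$. In particular, a positive fraction of corrupted bits can be repaired at every rate below $H_L$.

## 7. Discussion

Hebbian storage fails at the collision entropy because a relatively small set of heavy modes accumulates crosstalk. Dreaming or forgetting can cancel these modes. The gain ends at the Shannon entropy, where the modes to be cancelled are those that carry the signal.

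**The size of the gain.** At $J=1$ the Hebbian rate is already close to $L\log 2$, so the gain in the exponent is numerically small. As $b\to\infty$, (5) gives

$$L\log2-\rho_L\sim Le^{-4b},\qquad L\log2-H_L\sim\tfrac12Le^{-4b}.$$

Dreaming thus closes asymptotically half of the gap. As $b\to0$ we have $\rho_L=Lb$ and $H_L\sim Lb\log(1/b)$, so the ratio of the two exponents is unbounded.

**The single-layer case.** The proofs of Theorems 1–3 use only Lemma 2, the fact that $\lambda$ is a probability law, and $\partial_ik(\mathbf 1)=p$. The kernel $e^{N(m-1)}$ of [7, 8] has $\lambda_S=p^{|S|}(1-p)^{N-|S|}$ with $p=(1-e^{-2})/2$. For it, Lemma 2 is immediate with $L=1$ and

$$\ell(\delta)=\delta\log p+(1-\delta)\log(1-p),\qquad \delta_*=\frac{p^2}{p^2+(1-p)^2}.$$

The three theorems therefore hold there too. The rate rises from $-\log(p^2+(1-p)^2)\approx0.6750$ to $h(p)\approx0.6840$.

**Limitations and outlook.** The patterns are independent and uniform, and recall starts with every layer correlated with its target. We do not claim that the basins in Corollary 4 are optimal. One case escapes both converses: an energy in which $Pe^{-o(N)}$ or more patterns are reweighted and exponentially small margins are accepted. Whether it can exceed $H_L$ remains open.

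## Appendix A. The spectrum of the kernel

We prove Lemma 2. Let $S$ have $j_a$ neurons in layer $a$, and put $F_j(t)=\cosh^{N-j}t\,\sinh^jt$. Expanding the exponential in (1) gives

$$\lambda_S=e^{-nb/2}\sum_EW(E)\prod_a[t^{D_a}]F_{j_a},\qquad W(E)=\Big(\frac JN\Big)^m\frac{\prod_aD_a!}{\prod_{a<a'}E_{aa'}!}.\tag{9}$$

Here $E$ ranges over loopless multigraphs on the $L$ layers, with $m$ edges and degrees $D_a$.

**Upper bound.** Weighted AM–GM and $\sum_aD_a=2m$ give

$$\frac{\prod_aD_a^{D_a}}{\prod_{a<a'} E_{aa'}^{E_{aa'}}}=\prod_{a<a'}\Big(\frac{D_aD_{a'}}{E_{aa'}}\Big)^{E_{aa'}}\le\Big(\frac1m\sum_{a<a'}D_aD_{a'}\Big)^m\le\Big(\frac{2m(L-1)}L\Big)^m.$$

Put $t_m^2=2mb/n$. By Stirling's bounds,

$$W(E)\le C(m+1)^Le^{-m}t_m^{2m}.\tag{10}$$

The coefficients of $F_j$ are nonnegative, so $[t^D]F_j\le t_m^{-D}F_j(t_m)$. With $\delta=|S|/n$, the terms of (9) with $m\ge1$ edges therefore total at most $C(m+1)^Ce^{n\phi_\delta(t_m)}$.

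For $m\ge8bn$ we have $n\phi_\delta(t_m)\le-m/2$. Since $\ell$ is bounded below, the terms with $m$ above a large multiple of $N$ are negligible. The term $m=0$ occurs only for $S=\emptyset$ and is at most $e^{N\ell(0)}$. This proves (a).

**Lower bound.** For $0<\delta<1$, the stationarity equation of $\phi_\delta$ is

$$(1-\delta)\tanh t+\delta\coth t=t/b.\tag{11}$$

Its left side divided by $t$ decreases strictly from $\infty$ to $0$. So there is a unique maximiser $t=t(\delta)$.

Let $j=2\lfloor\delta N/2\rfloor$, and consider the even-valued random variable with generating function $y\mapsto F_j(ty)/F_j(t)$. It is a sum of $N$ independent variables. Its mean is $Nt^2/b+O(1)$ by (11), and its variance is $O(N)$. By Chebyshev's inequality, some even value $D=Nt^2/b+O(\sqrt N)$ has probability at least $c/\sqrt N$. The coefficient of degree $D$ in $F_j$ is then at least $cN^{-1/2}t^{-D}F_j(t)$.

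Write $D=2(L-1)u+2u'$ with integers $u$ and $0\le u'<L-1$. Let $E$ have $2u$ edges on each pair, plus $u'$ copies of a cycle through all layers. All degrees equal $D$, and the multiplicities differ by $O(1)$. Stirling's formula makes (10) an equality up to $e^{o(N)}$, and $t_m=t+o(1)$. This single term of (9) is at least $e^{N\ell(\delta)-o(N)}$, which proves (b).

**Shape of the exponents.** The function $\ell$ is a finite-valued supremum of affine functions on $[0,1]$, so it is continuous. In the interior, $\ell'=L\log\tanh t(\delta)<0$.

For $j=1,2$, an interior critical point of $s+j\ell$ satisfies $\delta/(1-\delta)=\tanh^jt$. Substitute this in (11).

- For $j=1$ we get $t=b$ and $\delta=p$.
- For $j=2$ we get $\tanh2t=t/b$, so $2t=x_*$ and $\delta=\delta_*$.

Maximising over $\delta$ before $t$ gives

$$\max(s+j\ell)=L\sup_{t>0}\Big[\log(\cosh^jt+\sinh^jt)-\frac{jt^2}{2b}-\frac{jb}2\Big].$$

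This equals $0$ for $j=1$, attained at $p$. It equals $-\rho_L$ for $j=2$, attained at $\delta_*$, also when $x_*=\delta_*=0$. There are no other interior critical points, so the stated monotonicity follows. Finally, $(s+2\ell)'(p)=\ell'(p)<0$ gives $\delta_*<p$. ∎

## Appendix B. The constructions

We use two standard inequalities.

*Matrix Chernoff* [19, Theorem 5.1.1]. Let $v_1,\dots,v_m\in\mathbb R^D$ be i.i.d., with $\|v_j\|^2\le\beta$ and $\mathbb Ev_jv_j^\top=\Sigma$. Put $T=\sum_jv_jv_j^\top$. Then $\mathbb E\|T\|\le2m\|\Sigma\|+\beta\log D$. If $\Sigma=I$, then $T\succeq\frac m2I$ except with probability $De^{-m/(8\beta)}$.

*Freedman* [20]. If a martingale $X$ starts at $0$, has increments bounded by $2$ and has total conditional variance at most $v$, then $\mathbb P(|X|\ge u)\le2\exp[-u^2/(2v+4u/3)]$.

### B.1 Attaining the rates of Theorem 1

**No correction.** By (6), $f_0$ has accuracy $\rho_L-\alpha$, with $\bar f=(P-1)\lambda_\emptyset$. Lemma 1 with $r=1$ covers every $\alpha<\rho_L$.

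**Unlearning.** Take a cut $\delta\in(\delta_*,p)$ with $s(\delta)\le\alpha$. Let $\varphi(x)$ list $\chi_S(x)$ over the nonempty low sets. For uniform $x$ it has mean zero and identity covariance, and $\|\varphi(x)\|^2\le d$.

Draw $Q=N^2d$ independent uniform dreams $y^j$, and let $\Phi$ have columns $\varphi(y^j)$. By matrix Chernoff, the event $\mathcal E=\{\Phi\Phi^\top\succeq\frac Q2I\}$ holds w.h.p. Condition on dreams in $\mathcal E$. The matrix $\Psi=\Phi^\top(\Phi\Phi^\top)^{-1}$ satisfies $\Phi\Psi=I$ and $\|\Psi\|^2\le2/Q$.

In (2) choose the weights $a=-\Psi\sum_\nu\varphi(\xi^\nu)$. Every nonconstant low mode of $f=f_0+\psi$ then vanishes. With $v(\sigma)=(k_>(\sigma y^j))_{j\le Q}$,

$$f(\sigma)-\bar f=\sum_\nu\Big[k_>(\sigma\xi^\nu)-\langle\Psi\varphi(\xi^\nu),v(\sigma)\rangle\Big].$$

Put $\sigma=\xi^\mu z$. This state is uniform, so $\mathbb E\|v(\sigma)\|^2=QV$.

Given $\xi^\mu$, the terms with $\nu\ne\mu$ are independent and centred. Each has second moment at most $2V+4\|v(\sigma)\|^2/Q$, which averages to $6V$. The term $\nu=\mu$ differs from $k(z)$ by at most $(1-\tau)+\sqrt{2d/Q}\,\|v(\sigma)\|$. By (7), the left side of (4) is at most

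$$6PV+2(1-\tau)^2+4dV\lesssim e^{N(\alpha-A(\delta))}.$$

So $f$ has accuracy $A(\delta)-\alpha$, which gives Corollary 4(i).

Now let $q\le H_L$, and let $\alpha$ lie strictly between $\rho_L$ and the value claimed in Theorem 1. Choose the cut slightly above $\delta_\alpha$. Then $s(\delta)<\min(q,\alpha)$ and $A(\delta)>\alpha$. Hence $Q\le e^{Nq}$ for large $N$, and Lemma 1 applies.

**Above $H_L$.** Here a dense Hebbian term [18] suffices. Let $\alpha<q=s(\delta)$ and $j=\lfloor\delta n\rfloor$. The characters of degree $j$ span a space of dimension at most $e^{Nq}$, which contains

$$\psi(\sigma)=P\sum_\nu\sum_{|S|=j}\chi_S(\sigma\xi^\nu).$$

Each margin of $\psi/P$ is an integer, with mean $B=\binom{n-1}{j-1}=e^{Nq+o(N)}$ and variance $(P-1)B$. It is positive except with probability at most $P/B$. Since $|\partial_if_0|\le P/2$, a union bound over neurons shows that $f_0+\psi$ stores the data w.h.p. ∎

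### B.2 Proof of Theorem 2(i)

For a cut $\delta\in(\delta_*,p)$, put $v=\Lambda(1-\tau)+PV$. By (7),

$$v\lesssim e^{N(\alpha-\omega+(s+\ell)(\delta))}+e^{N(\alpha-A(\delta))}.$$

At $\delta=\delta_\alpha$ the first exponent is $\omega_c-\omega<0$. Taking $\delta$ slightly larger gives $v\lesssim e^{-N\gamma}$ for some $\gamma>0$.

Let $R$ be the operator that multiplies $\chi_S$ by $1-\lambda_S/\Lambda$, and put $k_j=R^j(k-\lambda_\emptyset)$. Then $|k_j|\le1$. In the $L^2$ norm of the uniform measure,

$$\sum_{j<P}\|k_j\|_2^2\le\sum_S\lambda_S\min(P\lambda_S,\Lambda)\le v.\tag{12}$$

For $j<P$ we also have

$$\|k_j-k\|_\infty\le\lambda_\emptyset+\sum_S\lambda_S\min(1,P\lambda_S/\Lambda)\le2v.\tag{13}$$

**The gate is never clipped.** Let $\mathcal F_t$ record the first $t$ patterns and decisions. Put

$$\Delta_t=g_t-\mathbb E[g_t\mid\mathcal F_{t-1}],\qquad \tilde g_t=\sum_{j\le t}R^{t-j}\Delta_j.$$

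At a fixed $\sigma$, the $j$-th summand is $w_jk_{t-j}(\sigma\xi^j)$ minus its conditional mean. It is bounded by $2$ and has conditional variance at most $\|k_{t-j}\|_2^2$.

Freedman's inequality and (12) give $\mathbb P(|\tilde g_t(\sigma)|>3n)\le2e^{-2n}$ for large $N$. There are at most $4^n$ pairs $(t,\sigma)$. So the event $\mathcal E$ that $\|\tilde g_t\|_\infty\le3n$ for every $t\le P$ holds w.h.p.

If $\|g_{t-1}\|_\infty\le3n$, then (8) is not clipped, because $\Lambda\ge6n$. Averaging over $\xi^t$ then gives

$$\mathbb E[g_t\mid\mathcal F_{t-1}]=Rg_{t-1}.$$

By induction, $g_t=\tilde g_t$ for all $t$ on $\mathcal E$.

The expected number of discards at times when $\|g_{t-1}\|_\infty\le3n$ is at most $6nP/\Lambda$. Markov's inequality gives the stated bound on the number discarded.

**Accuracy.** Evaluate $\tilde g_P$ at $\sigma=\xi^\mu z$ and split its summands into three groups.

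- Those with $j<\mu$ form a function independent of $\sigma$. Their sum has second moment at most $v$.
- Those with $j>\mu$ are martingale differences given $\mathcal F_\mu$, which determines $\sigma$. Their sum also has second moment at most $v$.
- The one with $j=\mu$ equals $w_\mu k_{P-\mu}(z)$, up to a term bounded at every state by $\|k_{P-\mu}\|_2\le\sqrt v$.

Together with (13), this bounds the left side of (4) by $O(v)$. The final energy has accuracy $\gamma$, and Lemma 1 gives Theorem 2(i) and Corollary 4(ii). ∎

## Appendix C. The converses

We use two further results.

*Gaussian coupling* [16, Theorem 1.1]. A sum of $m$ i.i.d. centred vectors in $\mathbb R^M$, each of squared norm at most $\beta$, can be coupled to a centred Gaussian of the same covariance with mean squared distance at most $25M\beta(1+\log m)^2$.

*Vapnik–Chervonenkis bounds* [21]. Fix $y\in\mathbb R^M$. As $u$ ranges over a $D$-dimensional subspace of $\mathbb R^M$, the set $\{\mu:u_\mu\ge y_\mu\}$ takes at most $(M+1)^D$ values. Next, let $I_\mu(u)$ be indicators that depend on independent variables $X_\mu$, $\mu\le M$. If for each realisation the vector $(I_\mu(u))_\mu$ takes at most $K$ values as $u$ varies, then symmetrisation gives

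$$\mathbb E\sup_u\Big|\sum_\mu\big(I_\mu(u)-\mathbb EI_\mu(u)\big)\Big|\le2\sqrt{2M\log2K}.$$

Fix a neuron $i$ and a cut $\delta$. Let $\mathcal U_0$ be the span of $\chi_{S\setminus i}$ over low sets $S\ni i$, so that $\dim\mathcal U_0\le d$. The field (3) is a member of $\mathcal U_0$ plus

$$h_>(x)=\sum_\nu\epsilon_\nu\kappa_>(xx_\nu).$$

We have $|\kappa_>|\le\tau$ and $\|\kappa_>\|_2^2\le V$. Since $e^u\le1+2u$ on $[0,1]$, each fixed $y$ satisfies

$$\mathbb E\exp\Big[\tau^{-2}\sum_{\mu\le M}\kappa_>(x_\mu y)^2\Big]\le e^{2MV/\tau^2}.$$

Summing over $y$ and applying Jensen's inequality gives, for every $M\le P$,

$$\mathbb E\max_y\sum_{\mu\le M}\kappa_>(x_\mu y)^2\le2MV+n\tau^2.\tag{14}$$

### C.1 Noise that no small correction removes

**Proposition 5.** *Let $\delta_*<\delta<\frac12$ and $\alpha>s(\delta)$. If $\delta<p$, assume also that $\alpha>A(\delta)$. Let $\mathcal U$ be a nonrandom union of at most $2^{nd}$ linear spaces of functions on $\{\pm1\}^{n-1}$, each of dimension at most $2d$. Fix $\eta>0$ and put $\theta^2=e^{N(\alpha-A(\delta)-\eta)}$. Then w.h.p.*

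$$\sup_{u\in\mathcal U}\#\big\{\mu:\ \epsilon_\mu(h_>+u)(x_\mu)\ge-\theta\big\}\le\big(\tfrac12+o(1)\big)P.$$

*Proof.* We examine a block of patterns much larger than $d$ and much smaller than $P$. The patterns outside it supply a noise that is nearly independent across the block.

**Scales.** Put $M=N^3d$. Decreasing $\eta$ strengthens the claim. So by (7) and the hypotheses we may assume that

$$\tau^2+MV\le\theta^2e^{-\eta N}.\tag{15}$$

When $\delta<p$, the term $\tau^2$ is handled by $\tau\le1$.

Choose $\delta'\in(\delta,\frac12)$ with $A(\delta')<A(\delta)+\eta/2$. Let $\mathcal B$ consist of the sets of Lemma 2(b), at $\delta'$, that contain $i$. They are high, they share a coefficient $\lambda$, and they number $B=e^{Ns(\delta')+o(N)}$. Put

$$\varsigma^2=(P-M)B\lambda^2=e^{N(\alpha-A(\delta'))+o(N)}.$$

Both $\theta/\varsigma$ and $M/B$ are exponentially small.

**Extracting independent noise.** For $\mu\le M$ write $h_>(x_\mu)=Y_\mu+Z_\mu$, where $Y_\mu$ collects the terms $\nu\le M$. Then $\mathbb EY_\mu^2\le\tau^2+MV$.

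Condition on $x_1,\dots,x_M$. The vector $Z$ is independent of $\epsilon_1,\dots,\epsilon_M$ and is a sum of $P-M$ i.i.d. centred vectors. By the Gaussian coupling and (14), there is a conditionally Gaussian $\tilde Z$ with the same conditional covariance and

$$\mathbb E\|Z-\tilde Z\|^2\le CMN^3(\tau^2+MV).$$

Let $\bar\chi_S=(\chi_{S\setminus i}(x_\mu))_{\mu\le M}$. The covariance is

$$(P-M)\sum_{S\ni i,\ S\text{ high}}\lambda_S^2\,\bar\chi_S\bar\chi_S^\top\ \succeq\ \varsigma^2\Gamma,\qquad\Gamma=\frac1B\sum_{S\in\mathcal B}\bar\chi_S\bar\chi_S^\top.$$

We may therefore write $\tilde Z=\varsigma\Gamma^{1/2}G+Z'$, where, conditionally, $G$ is standard Gaussian and independent of $Z'$. All these couplings are made independently of $\epsilon_1,\dots,\epsilon_M$.

The matrix $\Gamma$ has unit diagonal, and its other entries have second moment $1/B$. Since $|\sqrt u-1|\le|u-1|$ for $u\ge0$,

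$$\mathbb E\|(\Gamma^{1/2}-I)G\|^2\le\mathbb E\|\Gamma-I\|_{\rm HS}^2\le M^2/B.$$

Combining the three errors with (15), we obtain

$$h_>(x_\mu)=Z'_\mu+\varsigma G_\mu+\zeta_\mu,\qquad\mathbb E\|\zeta\|^2\le M\varsigma^2e^{-cN}.\tag{16}$$

Given $(x_\mu,Z'_\mu)_{\mu\le M}$, the signs $\epsilon_\mu$ and the standard normals $G_\mu$ are all independent.

**Counting.** Put

$$I_\mu(u)=\mathbf 1\big[\epsilon_\mu\big(u(x_\mu)+Z'_\mu+\varsigma G_\mu\big)\ge-\varsigma/N\big].$$

An index $\mu\le M$ counted in the proposition has $I_\mu(u)=1$ or $|\zeta_\mu|>\varsigma/N-\theta$. By (16), the expected fraction of the second kind is exponentially small.

Condition on $(x_\mu,Z'_\mu)_{\mu\le M}$. For fixed $u$, averaging over $\epsilon_\mu$ gives

$$\mathbb EI_\mu(u)=\tfrac12+\tfrac12\,\mathbb P\big(|u(x_\mu)+Z'_\mu+\varsigma G_\mu|\le\varsigma/N\big)\le\tfrac12+\tfrac1N.$$

As $u$ varies, the indicator vector takes at most $2^{nd}(M+1)^{2d}=e^{O(M/N^2)}$ values. The expected uniform deviation of $M^{-1}\sum_\mu I_\mu(u)$ from its mean is therefore $O(1/N)$.

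Let $\pi_T(u)$ be the fraction of indices in a set $T$ that the proposition counts. For $T=\{1,\dots,M\}$ we have shown that

$$\mathbb E\sup_u\big(\pi_T(u)-\tfrac12\big)_+=O(1/N).$$

By exchangeability this holds for every $T$ of size $M$. The fraction among all $P$ indices is the average of these $\pi_T(u)$, so by convexity it obeys the same bound. Markov's inequality finishes the proof. ∎

### C.2 The converse in Theorem 1

Let $q=s(\delta_0)$, and let $\alpha$ exceed the claimed value of $\alpha_c(q)$. By Lemma 2(c), a cut $\delta$ slightly above $\max(\delta_0,\delta_*)$ meets the hypotheses of Proposition 5. For large $N$ the family has at most $d$ parameters.

Apply the proposition to $\mathcal U=\{u_0+\partial_i\psi\}$, where $u_0\in\mathcal U_0$ and $\psi$ ranges over the family. The corrected field is $h_>+u$ for some $u\in\mathcal U$, so every stable pattern is counted. ∎

### C.3 Proof of Theorem 2(ii)

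Since $2\omega_c-\alpha=s(\delta_\alpha)$, we can choose a cut $\delta\in(\delta_*,\delta_\alpha)$ and $\eta>0$ with

$$\eta<\alpha+s(\delta)-2\omega.$$

Then $\alpha>A(\delta)$, so Proposition 5 applies.

Deleting a set $T$ changes the field by a member of $\mathcal U_0$ and subtracts

$$u_T(x)=\sum_{\nu\in T}\epsilon_\nu\kappa_>(xx_\nu).$$

Following Maurey, sample $d$ of these terms with replacement and multiply their sum by $|T|/d$. The result is an unbiased estimate of $u_T$. Bounding its variance shows that some outcome $u'_T$ satisfies

$$\sum_{\mu\le P}(u_T-u'_T)(x_\mu)^2\le\frac{|T|^2}d\max_y\sum_{\mu\le P}\kappa_>(x_\mu y)^2.$$

By (14) and Markov's inequality, the maximum is w.h.p. $\lesssim e^{N(\alpha-A(\delta))}$. The right side is then $o(P\theta^2)$, simultaneously for all $|T|\le e^{N\omega}$. So replacing $u_T$ by $u'_T$ changes only $o(P)$ margins by more than $\theta$.

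Each $u'_T$ lies in the span of $d$ translates of $\kappa_>$, and there are at most $2^{nd}$ such spans. Apply Proposition 5 to their sums with $\mathcal U_0$. All but $o(P)$ of the stable patterns are counted. ∎

### C.4 Proof of Theorem 3

The solution of $s(\delta)=\alpha$ in $(0,\frac12)$ exceeds $p$, so $s+\ell<0$ there. A slightly smaller cut $\delta>p$ satisfies $s(\delta)<\alpha<-\ell(\delta)$.

The matrix $K=(\kappa_>(x_\mu x_\nu))_{\mu,\nu}$ is the Gram matrix of the vectors $(\sqrt{\lambda_S}\,\chi_{S\setminus i}(x_\mu))_S$, indexed by the high sets $S\ni i$. Their squared norms are at most $\tau$, and their second-moment matrix is $\operatorname{diag}(\lambda_S)$. Matrix Chernoff, Lemma 2 and (7) give

$$\mathbb E\|K\|\lesssim e^{N(\alpha+\ell(\delta))}+e^{N(s+\ell)(\delta)}.$$

Hence $\|K\|\le e^{-2cN}$ w.h.p., for some $c>0$.

If $\|a\|^2\le P$, at most $Pe^{-2cN}$ coordinates of $Ka$ reach $e^{-cN}$ in modulus. Every other index counted in the theorem has $\epsilon_\mu u(x_\mu)>0$, where $u\in\mathcal U_0$ is the low part of the field.

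Given the $x_\mu$, the vector $(\mathbf 1[u(x_\mu)\ge0])_\mu$ takes at most $(P+1)^d=e^{o(P)}$ values as $u$ ranges over $\mathcal U_0$. The signs $\epsilon_\mu$ are independent of the $x_\mu$. By Hoeffding's inequality and a union bound, w.h.p. none of these vectors predicts more than $(\frac12+o(1))P$ of the signs. ∎

## References

[1] E. Agliari, A. Barra, A. Ladiana, A. Lepre, Exponential capacity in multilayer hetero-associative neural networks, arXiv:2607.29554.

[2] J. J. Hopfield, D. I. Feinstein, R. G. Palmer, 'Unlearning' has a stabilizing effect in collective memories, Nature 304 (1983).

[3] A. Fachechi, E. Agliari, A. Barra, Dreaming neural networks: forgetting spurious memories and reinforcing pure ones, Neural Networks 112 (2019).

[4] E. Gardner, The space of interactions in neural network models, J. Phys. A 21 (1988).

[5] S. Takeuchi, T. Takahashi, Y. Kabashima, Analysis of the Hopfield model incorporating the effects of unlearning, arXiv:2602.08428.

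[6] A. Barra, F. Durante, A. Ladiana, M. Marra Solazzo, Do Hopfield networks dream of stored patterns?, arXiv:2605.13721.

[7] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet, On a model of associative memory with huge storage capacity, J. Stat. Phys. 168 (2017).

[8] L. Albanese et al., Yet another exponential Hopfield model, arXiv:2509.06905.

[9] C. Lucibello, M. Mézard, Exponential capacity of dense associative memories, Phys. Rev. Lett. 132 (2024).

[10] G. Iatropoulos, J. Brea, W. Gerstner, Kernel memory networks: a unifying framework for memory modeling, arXiv:2208.09416.

[11] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021).

[12] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas, The power of online thinning in reducing discrepancy, arXiv:1608.02895.

[13] E. Ezeunala, A. V. Jha, H. Jiang, Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice, arXiv:2609.10921.

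[14] R. Alweiss, Y. P. Liu, M. Sawhney, Discrepancy minimization via a self-balancing walk, STOC 2021.

[15] R. Dwivedi, L. Mackey, Kernel thinning, arXiv:2105.05842.

[16] A. Zhai, A high-dimensional CLT in $W_2$ distance with near optimal convergence rate, Probab. Theory Relat. Fields 170 (2018).

[17] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81).

[18] P. Baldi, S. S. Venkatesh, Number of stable points for spin-glasses and neural networks of higher orders, Phys. Rev. Lett. 58 (1987).

[19] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

[20] D. A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).

[21] R. M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, 1999, Chapter 4; L. Devroye, G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001, Chapters 3–4.
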